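# Convex Choquet integrals of degree eight with no compact LP formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether every convex Choquet integral (Lovász extension) of bounded degree has a linear programming formulation of polynomial size, and we show that this is not so. For every large $n$ we construct, in polynomial time, an 8-additive submodular capacity on $n$ elements such that every LP formulation of its Choquet integral has at least $2^{n^{1/40000}}$ inequalities. The formulation may depend on the capacity in an arbitrary way, and the bound persists under a sufficiently small inverse-polynomial additive error. It follows that the core of an 8-additive convex game can have superpolynomial extension complexity. This answers a question of Grabisch and Tiwary for 2-monotone $k$-additive games with $k\ge 8$. The degrees 4 to 7 remain open.

*Keywords:* Choquet integral; Submodular capacity; Linear programming; Extension complexity; Core

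## 1. Introduction

This paper is concerned with the size of linear programs that represent the Choquet integral $C_v$ of a submodular capacity $v$. A capacity of fixed degree $k$ (a $k$-additive capacity) on $n$ elements is specified by $O(n^k)$ numbers, and the greedy algorithm evaluates $C_v$ and a subgradient in polynomial time. One would therefore hope to replace the exponentially many affine pieces of $C_v$ by a *compact* formulation, that is, one with polynomially many constraints.

Lesca, Minoux and Perny [11] obtained such formulations in degrees 2 and 3, using the description of cubic submodular functions in [1], and for certain classes of higher degree. Grabisch and Tiwary [9] gave formulations of size $O(n^k)$ for the cores of $k$-additive $(k-1)$-monotone games. They asked whether polynomial size is always achievable for $k$-additive $l$-monotone games with $k$ fixed and $2\le l\le k-2$. The case $l=2$ asks whether the programme of [11] can be completed for all submodular capacities of bounded degree.

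The known negative results do not decide this question. Recognizing submodularity is hard in degree 4 [7], and the cone of *all* 4-additive convex games has exponential extension complexity [9], but neither fact concerns a single given capacity. Matroid polytopes can require exponential formulations, as shown by Rothvoß [17] by counting and by Pelleriti and Pokutta [15] for explicit examples (with an almost linear exponent). These arguments give no bound on the degree of the rank function. The lower bounds of [3,4,10] do concern polynomials of bounded degree, but they require one feasible region to serve a whole family of objectives.

Our main result is that a single explicit submodular capacity of degree 8 can require $2^{n^{\Omega(1)}}$ inequalities, even when the linear program is designed for that capacity alone. The result is specific to linear programming: the base polyhedra of our capacities have semidefinite descriptions of polynomial size.

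The difficulty is that, for a fixed $v$, all the slacks $v(S)-y(S)$ of the base polyhedron have the same nonlinear part $v(S)$. A formulation may devote a variable to this quantity, so there seems to be no family of hard objectives to work with. We get around this by making the *coefficients* of a polynomial into elements of the ground set. On suitable faces of the cube, the capacity is nonlinear in one group of variables and linear in many of the coefficients. The linear part cancels in the slack but not in $v(S)$, which makes the value $v(S)$ useless to the formulation.

The lower bound is a hyperplane separation argument, as in [18], applied to the factorization of Yannakakis [19]. As in [3,4,10], the separating functional imitates a planted instance. Smoothing and hypercontractivity are established tools for such bounds (see [15]). Here, however, the rows and columns under consideration must agree exactly on a large part of their data, and this calls for a new inequality (Proposition 4).

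Section 2 gives the definitions and states the theorem. Section 3 constructs the capacity and computes a family of its slacks. Section 4 proves the inequality just mentioned. Section 5 derives the theorem and its consequence for cores, and discusses semidefinite formulations.

## 2. Definitions and basic properties

Let $E$ be a set of $n$ elements. We encode $S\subseteq E$ by $u^S\in\{\pm1\}^E$, with $u^S_i=1$ if and only if $i\in S$. Every set function $g$ is a unique multilinear polynomial in $u$. Its degree is the largest size of a set with nonzero Möbius mass, and $g$ is *$k$-additive* if this degree is at most $k$.

Let $\partial_i g$ be the partial derivative of this polynomial in $u_i$. Then $g$ is submodular if and only if $\partial_i\partial_jg\le0$ on $\{\pm1\}^E$ for all $i\ne j$. We write $\|g\|$ for the sum of the absolute values of the coefficients of $g$. This number bounds $|\partial_ig|$ and $|\partial_i\partial_jg|$.

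A *capacity* is a nondecreasing set function $v$ with $v(\emptyset)=0$ and $v(E)=1$. Its Choquet integral on $[0,1]^E$ and its base polyhedron are
$$C_v(x)=\int_0^1v(\{i:x_i\ge s\})\,ds,\qquad B(v)=\{y:\ y(S)\le v(S)\ \ \forall S\subseteq E,\ \ y(E)=1\}.$$
The *greedy vector* of an ordering of $E$ is the vector $y$ with $y(S)=v(S)$ for every initial segment $S$.

**Property 2.1** (Edmonds [6], Lovász [12]). *If $v$ is a submodular capacity, then $B(v)$ is the convex hull of the greedy vectors, and $C_v(x)=\max\{y^Tx: y\in B(v)\}$.*

**Definition 1.** An *LP formulation of $C_v$ with error $\varepsilon$* is a system of linear equations and inequalities in variables $(x,t,\lambda)$ such that, for every $x\in[0,1]^E$, the minimum feasible value of $t$ exists and is within $\varepsilon$ of $C_v(x)$. Its *size* is the number of inequalities.

The equations and the auxiliary variables $\lambda$ are not counted. The coefficients are arbitrary real numbers and need not be computable from $v$. The models (CF1)–(CF3) of [11] give formulations in this sense with $\varepsilon=0$.

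**Theorem 1.** *There is a constant $c_0$ such that, for every sufficiently large $n$, one can compute in time polynomial in $n$ the rational Möbius masses of an 8-additive submodular capacity $v$ on $n$ elements with the following property. Every LP formulation of $C_v$ with error at most $n^{-c_0}$ has size at least $2^{n^{1/40000}}$.*

We use the factorization theorem in the following form.

**Property 2.2** (cf. Yannakakis [19]). *Let $v$ be a submodular capacity such that $C_v$ has a formulation of size $r$ and error $\varepsilon\le1/2$. There are at most $r+2n+1$ pairs of functions $X_i:2^E\to[0,1]$ and $Y_i:B(v)\to[0,1]$ such that, for all $S$ and $y$,*
$$0\le 2\sum_iX_i(S)Y_i(y)-\big(v(S)-y(S)\big)\le2\varepsilon .$$

**Proof.** Add the $2n$ constraints $0\le x\le1$. For $y\in B(v)$, the function $t+\varepsilon-y^Tx$ is nonnegative on the resulting polyhedron. By Farkas' lemma, it coincides there with a nonnegative combination of the constant 1 and the slacks of the inequalities. Evaluate this identity at a fixed optimal point above the characteristic vector of $S$.

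The result is a sum of products of a nonnegative function of $S$ and a nonnegative function of $y$. This sum exceeds $v(S)-y(S)$ by a number in $[0,2\varepsilon]$, and it is at most 2 because $y\ge0$. Discard the zero terms and rescale each function of $S$ to have maximum 1. Each function of $y$ is then at most 2, and we divide it by 2. □

Three classical facts from analysis are also needed; see [14] for (a) and (c).

**Property 2.3.**

(a) (Bonami [2]) *A multilinear polynomial $g$ of degree $k$ in independent uniform signs satisfies $\|g\|_{L^q}\le q^{k/2}\|g\|_{L^2}$ for $q\ge2$.*

(b) (A. Markov) *A univariate polynomial $g$ of degree at most $d$ satisfies $\max_{[0,1]}|g'|\le2d^2\max_{[0,1]}|g|$.*

(c) (Efron–Stein) *A bounded measurable function $F$ on a finite product of probability spaces has an orthogonal decomposition $F=\sum_AF_A$. Here $F_A$ depends only on the coordinates in $A$ and has mean zero in each of them.*

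Throughout, $K$ denotes an absolute constant whose value may change between occurrences.

## 3. A submodular capacity of degree eight

### 3.1. A hypergraph and a quadratic upper bound

Let $p\ge7$ be a prime, $L=\lfloor p^{1/32}\rfloor$ and $V=\{1,\dots,7\}\times\mathbb F_p$. Identify each polynomial $P$ of degree at most 3 over $\mathbb F_p$ with the *edge* $\{(i,P(i)):1\le i\le7\}$. The set $H$ of edges has $p^4$ members, and
$$\text{any four distinct vertices lie in at most one edge.}\tag{1}$$
Let $\Pi$ be the set of the $21p^2$ pairs of vertices with different first coordinates. For $\pi\in\Pi$, the set $H_\pi$ of edges containing $\pi$ has $p^2$ members.

For sign vectors $\tau\in\{\pm1\}^V$ and $z\in\{\pm1\}^H$, write $\tau^T=\prod_{a\in T}\tau_a$. Our starting point is the polynomial $\sum_Tz_T\tau^T$, of degree 8. Its second derivatives in $\tau$ are
$$Q_\pi(z,\tau)=\sum_{T\in H_\pi}z_T\,\tau^{T\setminus\pi}.$$
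The trivial upper bound on $Q_\pi$ is $p^2$. For typical $z$, a much better bound can be certified by a quadratic polynomial. The proof combines the iterated Cauchy–Schwarz argument of Gowers [8] with quadratization by auxiliary variables, which goes back to Rosenberg [16].

**Proposition 1.** *For each $\pi\in\Pi$ there is an explicit quadratic polynomial $R_\pi(z,w)$ in $(z_T)_{T\in H_\pi}$ and $15p^7$ further sign variables $w$, with $\|R_\pi\|\le p^{O(1)}$, such that $\Phi_\pi(z)=\min_wR_\pi(z,w)$ satisfies*
$$\Phi_\pi(z)\ge\max\{0,Q_\pi(z,\tau)\}\ \ \text{for all }z,\tau,\qquad \mathbb E_z\,\Phi_\pi(z)\le 2p^2/L ,$$
*where $z$ is uniform in the expectation.*

**Proof.** Let $i',i''$ be the first coordinates of the vertices of $\pi$, and let $i_1,\dots,i_5$ be the other five. Let $P_j$ be the monic cubic with roots $i',i'',i_j$. Translation by multiples of $P_j$ preserves $H_\pi$. For $0\le k\le5$ put
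$$g_k(P)=z_P\prod_{j>k}\tau_{(i_j,P(i_j))},\qquad A_k=\mathbb E\prod_{s\in\{0,1\}^k}g_k\Big(P+\sum_{j\le k}s_jh_jP_j\Big),$$
where $P\in H_\pi$ and $h_1,\dots,h_k\in\mathbb F_p$ are independent and uniform. Then $A_0=Q_\pi/p^2$, and $A_5$ depends only on $z$.

For $k<5$, the product in $A_k$ has the form $\kappa G$. Here $G$ is the same product with $g_{k+1}$ in place of $g_k$, and the sign $\kappa$ is unchanged when $P$ is translated by a multiple of $P_{k+1}$. Let $\bar G$ be the average of $G$ over these translations. Then $A_k=\mathbb E[\kappa\bar G]$ and $A_{k+1}=\mathbb E[\bar G^2]$. With $a_k=L^{2^k}A_k$, this gives
$$1+a_{k+1}-2a_k=\mathbb E\big(\kappa-L^{2^k}\bar G\big)^2\ge0.\tag{2}$$
Hence $a_0\le(31+a_5)/32$. Since also $A_5\ge0$, the function
$$\Phi_\pi=\frac{p^2}{32L}\big(31+L^{32}A_5\big)\tag{3}$$
is at least $\max\{0,Q_\pi\}$.

The quantity $A_5$ is an average of $p^7$ products of 32 variables $z_T$, with repetitions allowed. Such a product has mean zero unless $z_P$ is repeated, which requires $\sum_js_jh_jP_j=0$ for some $s\neq0$. This has probability at most $31/p$. Since $L^{32}\le p$, we obtain $\mathbb E_z\Phi_\pi\le2p^2/L$.

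Finally, any signs $y_1,\dots,y_{32}$ satisfy
$$\prod_{j=1}^{32}y_j=\min_{w\in\{\pm1\}^{15}}\ \frac12\Big(\sum_{j=1}^{32}y_j-2\sum_{j=1}^{15}w_j\Big)^2-1.\tag{4}$$
Indeed, $2\sum w_j$ ranges over the integers in $[-30,30]$ congruent to 2 modulo 4. The sum $\sum y_j$ is one of these if the product is $-1$, and is at distance 2 from them otherwise. Define $R_\pi$ by substituting the quadratic in (4) for each product in (3), with new variables $w$ each time. □

### 3.2. Definition of the capacity

Use disjoint sets of variables $w$ for different $\pi$. We call the variables $z_T$ and all the variables $w$ the *parameters*, and denote them by $\zeta_j$, $j\in J$. Let $J_\pi\subseteq J$ index the variables of $R_\pi$, and let $J_a=\bigcup_{\pi\ni a}J_\pi$ for $a\in V$. Note that $z_T$ is indexed in $J_a$ if and only if $a\in T$.

Give every $\tau_a$ a twin $\tau'_a$ and every $\zeta_j$ a twin $\zeta'_j$. The ground set $E$ has one element for each of these sign variables, so that
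$$|E|=2(7p+p^4+315p^9).$$
Put
$$\sigma_a=\tau_a+\tau'_a,\qquad \sigma_\pi=\sum_{a\in\pi}\sigma_a,\qquad \theta(J')=\sum_{j\in J'}(\zeta_j+\zeta'_j)\quad(J'\subseteq J),$$
and define
$$f_0=\sum_{T\in H}z_T\tau^T-\sum_{\pi\in\Pi}\sigma_\pi^2\big[R_\pi+\Lambda_1\theta(J_\pi)^2\big],\qquad f=f_0-\Lambda_2\sum_{a\in V}\sigma_a\,\theta(J_a),\tag{5}$$
where $\Lambda_1=\max_\pi\|R_\pi\|$ and $\Lambda_2=\|f_0\|$. The terms with the large weights $\Lambda_1,\Lambda_2$ enforce submodularity, and the twins allow them to vanish on the faces used in Section 3.3.

**Proposition 2.** *The function $f$ has degree 8 and is submodular.*

**Proof.** The first sum in $f_0$ has degree 8, and all other terms have degree at most 4. We compute $-\partial_i\partial_{i'}f$ for two distinct variables.

*Both variables belong to vertices.* We obtain the sum of $2[R_\pi+\Lambda_1\theta(J_\pi)^2]$ over the pairs $\pi$ for which both variables occur in $\sigma_\pi$. If the variables are $\tau_a,\tau_{a'}$ with $\pi=\{a,a'\}\in\Pi$, there is one more term, namely $-Q_\pi$. The total is nonnegative by Proposition 1.

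*Both variables belong to parameters.* We obtain the sum of $\sigma_\pi^2(\partial_i\partial_{i'}R_\pi+2\Lambda_1)$ over the pairs $\pi$ for which both variables occur in $\theta(J_\pi)$. Each bracket is a nonnegative constant.

*One variable belongs to a vertex $a$ and the other to a parameter $j$.* If $j\notin J_a$, no monomial contains both. Otherwise we obtain $\Lambda_2-\partial_i\partial_{i'}f_0\ge0$. □

We now set
$$v(S)=\frac1Z\Big(f(u^S)-f(u^\emptyset)+(2\|f\|+1)|S|\Big),\tag{6}$$
with $Z$ chosen so that $v(E)=1$. Adding an element to $S$ increases the bracket by at least 1. Thus $v$ is an 8-additive submodular capacity and $1\le Z\le p^{O(1)}$. Its Möbius masses are rational and are obtained in polynomial time by expanding (5).

### 3.3. A family of slacks

For $\tau\in\{\pm1\}^V$ and $z\in\{\pm1\}^H$, define a set $S(\tau,z)\subseteq E$ as follows. For each $\pi$, the variables $w$ minimize $R_\pi(z,w)$, with ties broken by a fixed rule depending only on $(z_T)_{T\in H_\pi}$. The twins are $\tau'=-\tau$ and $\zeta'=-\zeta$.

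The vectors of $B(v)$ that we use are indexed by $\rho\in\{-1,0,1\}^V$ and $b\in\{\pm1\}^H$. Let $W=\{a:\rho_a=0\}$, and let $H_W$ be the set of edges meeting $W$. We say that $(\tau,z)$ *agrees* with $(\rho,b)$ if
$$\tau_a=\rho_a\ \ (a\notin W),\qquad z_T=b_T\ \ (T\in H_W).$$

**Proposition 3.** *For each $(\rho,b)$ there are a vector $y^{\rho,b}\in B(v)$ and an affine function $\ell_{\rho,b}$ of $(\tau_a)_{a\in W}$ with the following properties.*

(i) *They do not depend on $b_T$ for $T\notin H_W$.*

(ii) *If $(\tau,z)$ agrees with $(\rho,b)$ and $S=S(\tau,z)$, then*
$$Z\big(v(S)-y^{\rho,b}(S)\big)=\sum_{T\in H}b_T(\tau^T-\rho^T)+\ell_{\rho,b}(\tau).\tag{7}$$

(iii) *For each $\rho$ and uniform $b$, we have $\mathbb E_b\,\ell_{\rho,b}(0)\le672\,p^4/L$.*

**Proof.** Let $J_W=\bigcup_{a\in W}J_a$. Consider the variables of the vertices outside $W$ and of the parameters in $J_W$, twins included. They have the same values in all the sets $S(\tau,z)$ with $(\tau,z)$ agreeing with $(\rho,b)$. These values depend only on $\rho$ and $(b_T)_{T\in H_W}$.

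Fix these variables. On the resulting face of the cube, the free variables form two groups: $u_1$, belonging to $W$, and $u_2$, belonging to $J\setminus J_W$. On this face, $\sigma_a=0$ for $a\notin W$ and $\zeta_j+\zeta'_j=0$ for $j\in J_W$. Therefore (5) reduces to
$$f=g(u_1)+\sum_{T\notin H_W}z_T\rho^T,\qquad g(u_1)=\sum_{T\in H_W}b_T\tau^T-\sum_{\pi\cap W\ne\emptyset}\sigma_\pi^2\,\Phi_\pi(b).\tag{8}$$
The second summand of $f$ is linear in $u_2$.

Order $E$ by listing first the elements fixed to $+1$, then those of $u_1$, then those of $u_2$, and then the rest, using a fixed order within each group. Let $y^{\rho,b}$ be the greedy vector of this ordering. The function $Z(v(S)-y^{\rho,b}(S))$ differs from $f$ by an affine function and vanishes on the initial segments.

On the face, this function is thus $g(u_1)-\ell_1(u_1)+\ell_2(u_2)$, with $\ell_1$ affine and $\ell_2$ linear. Comparing consecutive initial segments shows that $\ell_2=0$. The initial segments with $u_1=\pm\mathbf 1$ then give
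$$\ell_1(0)=\tfrac12\big(g(\mathbf 1)+g(-\mathbf 1)\big).$$

Put $\ell_{\rho,b}(\tau)=-\ell_1(\tau_W,-\tau_W)$. Property (i) is clear. At $S(\tau,z)$ all the $\sigma_\pi$ vanish. Moreover, $\rho^T=0$ for $T\in H_W$, and $\rho^T=\tau^T$ for the other edges. This proves (ii). For (iii), the first sum in $g(\pm\mathbf 1)$ has mean zero over $b$, and $\sigma_\pi^2\le16$. Proposition 1 then gives the bound $16\cdot21p^2\cdot2p^2/L$. □

## 4. An inequality for products of nonnegative factors

The slack (7) contains $p^4$ terms with coefficients $\pm1$, while its average will turn out to be only $O(p^4/L)$. We construct a functional $\nu$ that detects these terms, and we show that on any single nonnegative product it cannot be much larger than the average.

### 4.1. The separating functional

Each vertex receives one of six *configurations* $e\in\Gamma=\{0,\dots,5\}$:

| $e$ | 0 | 1 | 2 | 3 | 4 | 5 |
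|---|---|---|---|---|---|---|
| $\tau$ | $-1$ | $-1$ | $-1$ | $1$ | $1$ | $1$ |
| $c$ | 1 | 0 | 0 | 0 | 0 | 1 |
| $\rho$ | $-1$ | $-1$ | 0 | 0 | $1$ | $1$ |

We call $(\tau,c)$ the *row state* and $\rho$ the *column state*. The mark $c=1$ guarantees that the vertex is outside $W$. Consecutive configurations differ in exactly one of the two states.

A function of several configurations, and possibly of $b$, is a *row function* if it depends on the configurations only through their row states. *Column functions* are defined in the same way. The points of $\{0,5\}^7\subset\Gamma^7$ are called *corners*.

Let $\delta_j$ be the unit mass at $j$, and consider the signed measures
$$\alpha=(\delta_1-\delta_0)+(\delta_3-\delta_2)+(\delta_5-\delta_4),\qquad\beta=(\delta_2-\delta_1)+(\delta_4-\delta_3).$$
Then $\alpha$ annihilates column functions, $\beta$ annihilates row functions, and $\alpha+\beta=\delta_5-\delta_0$. On $\Gamma^7$ define
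$$\eta=(\alpha+\beta)^{\otimes7},\qquad\gamma=\sum_{I\subseteq\{1,\dots,7\},\ |I|\ge4}\alpha^{\otimes I}\otimes\beta^{\otimes I^c}.$$
The measure $\eta$ is supported on the corners, and $\gamma$ has total variation at most $10^7$.

Each term of $\gamma$ has at least four factors $\alpha$, and each term of $\eta-\gamma$ has at least four factors $\beta$. Hence, for a row function $F$ and a column function $G$ on $\Gamma^7$,
$$\gamma(FG)=0\quad\text{if $F$ depends on at most three coordinates},\tag{9}$$
$$\gamma(FG)=\eta(FG)\quad\text{if $G$ depends on at most three coordinates}.\tag{10}$$

Let $e\in\Gamma^V$ have independent coordinates with law $(3,4,4,4,4,3)/22$, and let $b\in\{\pm1\}^H$ be uniform and independent of $e$. For a function $M(e,b)$, let $\gamma_TM$ be obtained by integrating the seven coordinates $e_T$ against $\gamma$. Define
$$\nu(M)=\sum_{T\in H}\mathbb E\big[b_T\,\gamma_TM\big],\qquad\text{so that}\quad|\nu(M)|\le10^7p^4\sup|M|.\tag{11}$$

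**Definition 2.** A function of $(e,b)$ is *blind* if, for every edge $T$, its value does not depend on $b_T$ when $e_T$ is a corner.

**Proposition 4.** *Let $X$ be a blind row function and $Y$ a blind column function, both with values in $[0,1]$. For every integer $q\ge2$,*
$$|\nu(XY)|\le Kq^{128}\big(\mathbb E[XY]+p^72^{-q}\big).$$

The proof occupies the rest of this section. We bound the contribution of one edge by differences of order at least four (Section 4.2). We then split $X$ and $Y$ into smooth pieces of approximately constant magnitude (Section 4.3), and bound the sum of the squared differences of each piece (Section 4.4).

### 4.2. The contribution of one edge

For a row function $F$ on $\Gamma^7$, let $\operatorname{dist}(F)$ be its Euclidean distance to the span of the row functions that depend on at most three coordinates. For a column function, use the corresponding span of column functions.

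**Proposition 5.** *Let $F^+,F^-$ be row functions and $G^+,G^-$ column functions on $\Gamma^7$. Suppose that $F^+=F^-$ and $G^+=G^-$ at every corner. Then*
$$|\gamma(F^+G^+)-\gamma(F^-G^-)|\le K\sum_{s\in\{+,-\}:\ F^sG^s\not\equiv0}\big(\operatorname{dist}(F^s)^2+\operatorname{dist}(G^s)^2\big).$$

**Proof.** We use the following observation twice. Suppose that a bilinear form on two finite-dimensional seminormed spaces vanishes whenever one argument has seminorm zero. It then descends to the normed quotients, so it is bounded by a constant times the product of the seminorms.

Assume first that $F^+G^+$ is nonzero at some corner. Then both signs occur in the sum. The expression $\gamma(F^+G^+)-\gamma(F^-G^-)$ is bilinear in the pairs $(F^+,F^-)$ and $(G^+,G^-)$, which range over the spaces of pairs that agree at the corners. It vanishes by (9) if $\operatorname{dist}(F^+)=\operatorname{dist}(F^-)=0$. If $\operatorname{dist}(G^+)=\operatorname{dist}(G^-)=0$, then by (10) it equals $\eta(F^+G^+)-\eta(F^-G^-)=0$. Its absolute value is therefore at most
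$$K\big(\operatorname{dist}(F^+)+\operatorname{dist}(F^-)\big)\big(\operatorname{dist}(G^+)+\operatorname{dist}(G^-)\big),$$
which suffices.

Assume now that both products vanish at every corner. Let $\mathcal Z$ be the set of corners where $F^+$ vanishes. Consider the form $\gamma(FG)$ on the row functions vanishing on $\mathcal Z$ and the column functions vanishing at the other corners. On these spaces $\eta(FG)=0$, so (9) and (10) give
$$|\gamma(FG)|\le K\operatorname{dist}(F)\operatorname{dist}(G).$$
The constant is absolute because there are finitely many possible sets $\mathcal Z$. Apply this bound to each sign $s$ with $F^sG^s\not\equiv0$. □

### 4.3. Smoothing and decomposition by magnitude

Equip $\Omega=[0,5]$ with the probability measure
$$m=\tfrac1{11}\big(\text{Lebesgue measure}+\delta_0+\dots+\delta_5\big).$$
For $j\in\{0,\dots,4\}$ and $0\le t\le1$, round the point $j+t$ to $j+1$ with probability
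$$\phi(t)=\frac{t^q}{t^q+(1-t)^q},$$
and to $j$ otherwise. Since $\phi(t)+\phi(1-t)=1$, rounding transforms $m$ into the law $(3,4,4,4,4,3)/22$.

For $\omega\in\Omega^V$, let $\bar X(\omega,b)$ and $\bar Y(\omega,b)$ be the expectations of $X$ and $Y$ when the coordinates of $\omega$ are rounded independently. Given $\omega$, each coordinate has at most one random state, so the row states are independent of the column states. Thus
$$\mathbb E[XY]=\mathbb E[\bar X\bar Y],\qquad\nu(XY)=\nu(\bar X\bar Y).\tag{12}$$
Here $\mathbb E$ and $\nu$ are extended to functions of $(\omega,b)$ by using the product measure $m^V$.

Let $\chi$ be the distribution function of $\frac12+U_1+\dots+U_{q+1}$, where the $U_i$ are independent and uniform on $[0,\frac1{2(q+1)}]$. It is of class $C^q$, equals 0 on $(-\infty,\frac12]$ and 1 on $[1,\infty)$, and satisfies $|\chi^{(k)}|\le(4q+4)^k$ for $k\le q$.

Put $\psi(s)=s\,(\chi(s)-\chi(s/2))$. This function is supported on $[\frac12,2]$, takes values in $[0,2]$, and satisfies $|\psi^{(k)}|\le(Kq)^k$ for $1\le k\le q$. By telescoping,
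$$\sum_{j=0}^q2^{-j}\psi(2^js)=s\,\chi(2^qs)\in[s-2^{-q},\,s]\qquad(0\le s\le1).\tag{13}$$
The *pieces* of $X$ and $Y$ are the functions $F_j=\psi(2^j\bar X)$ and $G_j=\psi(2^j\bar Y)$, for $0\le j\le q$.

For $I\subseteq V$ and $\omega,\omega'\in\Omega^V$, define the mixed difference
$$\Delta_IF(\omega,\omega')=\sum_{A\subseteq I}(-1)^{|I\setminus A|}F(\omega'_A,\omega_{V\setminus A}).$$

**Proposition 6.** *There is an integer $d\le Kq^8$ such that, for every fixed $b$, the Efron–Stein decomposition of every piece $F$ satisfies $\sum_{|A|>d}\mathbb EF_A^2\le2^{-q}$.*

**Proof.** We treat $F=\psi(2^j\bar X)$; the argument for $Y$ is identical. The function $F$ is continuous, and it is of class $C^q$ on each closed unit cell of $\Omega^V$. Let $D_A$ denote differentiation once in each coordinate of $A$. By convention, $D_A$ gives zero at points where one of these coordinates is an integer.

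*Derivatives of $\bar X$.* Suppose that $\omega_a$ has fractional part $t\in(0,1)$. Let $\xi_a=\phi'(t)/\phi(t)$ if $\omega_a$ is rounded up, and $\xi_a=-\phi'(t)/(1-\phi(t))$ otherwise. Given $\omega$, these variables are independent and centered, and
$$D_A\bar X=\mathbb E\Big[X\prod_{a\in A}\xi_a\ \Big|\ \omega\Big].$$
We have $\phi'=q\phi(1-\phi)/(t(1-t))$. By symmetry, assume that $t\le\frac12$. Since $\phi\le(t/(1-t))^q$,
$$\mathbb E|\xi_a|^q\le\Big(\frac q{t(1-t)}\Big)^q\phi(1-\phi)\le(4q)^q .$$

It follows that, for real numbers $(\lambda_A)_{|A|=k}$ with $\sum\lambda_A^2=1$,
$$\Big\|\sum_A\lambda_A\prod_{a\in A}\xi_a\Big\|_{L^q}\le(8q^{3/2})^k.$$
To see this, replace $\xi_a$ by $\xi_a-\xi'_a$, where $\xi'$ is an independent copy; by Jensen's inequality, the norm does not decrease. The new variables are symmetric, so they may be multiplied by independent uniform signs. Apply Property 2.3(a) to these signs, and then the triangle inequality in $L^{q/2}$.

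As in the usual level-$k$ inequality [14], Hölder's inequality and $0\le X\le1$ now give
$$\Big(\sum_{|A|=k}(D_A\bar X)^2\Big)^{1/2}\le\bar X^{1-1/q}\,(8q^{3/2})^k.\tag{14}$$

*Derivatives of $F$.* For $|I|=q$, the chain rule gives
$$D_IF=\sum_{\mathcal A}\psi^{(|\mathcal A|)}(2^j\bar X)\prod_{A\in\mathcal A}2^jD_A\bar X,$$
where $\mathcal A$ ranges over the partitions of $I$. This vanishes unless $2^j\bar X\in[\frac12,2]$, and in that case $2^j\bar X^{1-1/q}\le8$.

Fix an order on $V$ and use it to identify each $I$ with $\{1,\dots,q\}$. For each of the at most $q^q$ partitions of $\{1,\dots,q\}$, the blocks determine $I$. By (14), the corresponding terms have Euclidean norm, as $I$ varies, at most $(Kq)^q\,8^q\,(8q^{3/2})^q$. Therefore, at every point,
$$\sum_{|I|=q}(D_IF)^2\le(Kq^7)^q.\tag{15}$$

*Conclusion.* The fundamental theorem of calculus, applied cell by cell, gives $|\Delta_IF|\le\int_{[0,5]^I}|D_IF|\,d\omega_I$. By the Cauchy–Schwarz inequality, $\mathbb E(\Delta_IF)^2\le55^q\,\mathbb E(D_IF)^2$ for $|I|=q$. Also, $\mathbb E_{\omega'}\Delta_IF=(-1)^q\sum_{A\supseteq I}F_A$. Summing over $I$ and using (15), we obtain
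$$\sum_A\binom{|A|}q\,\mathbb EF_A^2\le(K_1q^7)^q$$
for an absolute integer constant $K_1\ge1$. Take $d=2K_1q^8$ and use $\binom{|A|}q\ge(d/q)^q$ for $|A|>d$. □

### 4.4. Bounding the differences of a piece

Define
$$\mathcal S(F)(\omega)=\sum_{I\subseteq V,\ 4\le|I|\le7}\mathbb E_{\omega'}\big(\Delta_IF(\omega,\omega')\big)^2 .$$
We need to control $\mathcal S(F)$ even on events of very small probability. The use of Markov's inequality to bound sensitivity in terms of degree is due to Nisan and Szegedy [13].

**Proposition 7.** *For every fixed $b$, every piece $F$ and every event $\mathcal E\subseteq\Omega^V$,*
$$\mathbb E\big[1_{\mathcal E}\,\mathcal S(F)\big]\le Kq^{128}\big(\Pr(\mathcal E)+p^72^{-q}\big).$$

**Proof.** With $d$ as in Proposition 6, write $F=F^{\le}+F^{>}$, where $F^\le=\sum_{|A|\le d}F_A$. Then $\mathcal S(F)\le2\mathcal S(F^\le)+2\mathcal S(F^>)$ and $\mathbb E\,\mathcal S(F^>)\le Kp^72^{-q}$. It remains to treat $F^\le$.

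Fix $\omega$. Let $\omega^t$ be obtained by resampling each coordinate from $m$ independently with probability $t$, and put $h(t)=\mathbb E\,F^\le(\omega^t)^2$. This is a polynomial of degree at most $2d$, nonnegative on $[0,1]$. By Property 2.3(b), it is at least half its maximum on an interval of length $1/(16d^2)$. Since $|F|\le2$,
$$\max_{[0,1]}h\le32d^2\int_0^1h\le32d^2\Big(8+2\int_0^1\mathbb E\,F^>(\omega^t)^2\,dt\Big).\tag{16}$$

Next, start from two copies of $\omega$ and treat the coordinates independently. With probabilities $t_1$, $t_2$ and $t_3$ respectively, resample the coordinate in the first copy only, in the second copy only, or in both copies with the same new value. Let $\Psi(t_1,t_2,t_3)$ be the expected product of the values of $F^\le$ at the two copies. This is a polynomial of degree at most $2d$. By the Cauchy–Schwarz inequality, $|\Psi|\le\max h$ on the simplex $t_i\ge0$, $t_1+t_2+t_3\le1$.

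Let $\Psi_k$ be the homogeneous part of $\Psi$ of degree $k\le7$. Applying Property 2.3(b) $k$ times along segments from the origin gives $|\Psi_k|\le Kd^{14}\max h$ on the simplex. All norms on the polynomials of degree at most 7 in three variables are equivalent. So the same bound, with a larger $K$, holds at the point $(-1,-1,1)$.

At $(t_1,t_2,t_3)=(-s,-s,s)$, the law of coordinate $a$ in the two copies becomes the signed measure
$$\delta_{\omega_a}\otimes\delta_{\omega_a}+s\,\mathbb E_{\omega'_a}\big(\delta_{\omega'_a}-\delta_{\omega_a}\big)^{\otimes2}.$$
Expanding the product over $a$ shows that
$$\Psi_k(-1,-1,1)=\sum_{|I|=k}\mathbb E_{\omega'}\big(\Delta_IF^\le(\omega,\omega')\big)^2 .$$
Hence $\mathcal S(F^\le)(\omega)\le Kd^{14}\max h$. Insert (16) and integrate over $\mathcal E$. Since resampling preserves $m^V$, the result is at most $Kd^{16}(\Pr(\mathcal E)+2^{-q})$. □

### 4.5. Proof of Proposition 4

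Let $F=F_j$ and $G=G_k$ be pieces of $X$ and $Y$. Fix an edge $T$, the coordinates of $\omega$ outside $T$, and all coordinates of $b$ other than $b_T$.

Let $F^\pm$ and $G^\pm$ be the restrictions of $F$ and $G$ to $\omega_T\in\Gamma^7$ and $b_T=\pm1$. Rounding does not change integer coordinates, so these are row functions and column functions respectively. By blindness, they satisfy the hypothesis of Proposition 5.

Suppose that $F^sG^s\not\equiv0$. Set $b_T=s$, and choose $\omega_T\in\Gamma^7$ at which the product is nonzero. For every $\omega'_T\in\Gamma^7$,
$$F^s(\omega'_T)=\sum_{I\subseteq T}\Delta_IF(\omega,\omega').$$
The terms with $|I|\le3$ are row functions of at most three coordinates of $\omega'_T$. Each point of $\Gamma^7$ has mass $11^{-7}$ under $m^T$. Consequently,
$$\operatorname{dist}(F^s)^2\le K\,\mathcal S_T(F)(\omega,b),$$
where $\mathcal S_T$ is the part of the sum $\mathcal S$ with $I\subseteq T$. The same holds for $G$.

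The chosen value of $(\omega_T,b_T)$ has probability $\frac12 11^{-7}$. Proposition 5, averaged over the coordinates that were fixed, therefore yields
$$\big|\mathbb E[b_T\,\gamma_T(FG)]\big|\le K\,\mathbb E\Big[1_{\{FG\ne0\}}\big(\mathcal S_T(F)+\mathcal S_T(G)\big)\Big].$$
By (1), we have $\sum_T\mathcal S_T\le\mathcal S$. Summing over $T$ and applying Proposition 7 for each $b$, we get
$$|\nu(F_jG_k)|\le Kq^{128}\big(\Pr(F_jG_k\ne0)+p^72^{-q}\big).\tag{17}$$

If $F_j\ne0$, then $2^{-j}\le2\bar X$, and similarly for $G_k$. Summing the geometric series gives
$$\sum_{j,k}2^{-j-k}\,1_{\{F_jG_k\ne0\}}\le16\,\bar X\bar Y .$$
By (13), the function $\sum_{j,k}2^{-j-k}F_jG_k$ differs from $\bar X\bar Y$ by at most $2^{1-q}$. Multiply (17) by $2^{-j-k}$, sum over $j$ and $k$, and use (11) and (12). □

## 5. Noncompactness of LP formulations

### 5.1. Proof of Theorem 1

Let $v$ be the capacity (6). Let $M(e,b)$ be the right-hand side of (7), with $\tau$ and $\rho$ read from $e$. We first compute $\mathbb EM$ and $\nu(M)$.

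Given $\rho$ and $b$, the signs $(\tau_a)_{a\in W}$ are independent and uniform. Hence $\tau^T$ has conditional mean $\rho^T$, and Proposition 3(iii) gives
$$\mathbb EM\le672\,p^4/L.\tag{18}$$

Fix an edge $T$. By (9), $\gamma_T$ annihilates every term $b_{T'}\rho^{T'}$. It also annihilates $\ell_{\rho,b}(\tau)$, which is a sum of column functions, each multiplied by 1 or by a single $\tau_a$. By (1) and (9), it annihilates $b_{T'}\tau^{T'}$ for $T'\ne T$. Finally, (10) gives $\gamma(\tau^T)=\eta(\tau^T)=2^7$. Thus $\gamma_TM=128\,b_T$, and
$$\nu(M)=128\,p^4.\tag{19}$$

Now suppose that $C_v$ has a formulation of size $r$ and error $\varepsilon\le10^{-7}/Z$, and take $X_i,Y_i$ from Property 2.2. Given $(e,b)$, choose $z$ at random as follows. If $e_T$ is a corner, that is, if $c=1$ on all of $T$, then $z_T$ is an independent uniform sign. Otherwise $z_T=b_T$. Define
$$\tilde X_i(e,b)=\mathbb E_z\,X_i(S(\tau,z)),\qquad\tilde Y_i(e,b)=Y_i(y^{\rho,b}).$$

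By construction, $\tilde X_i$ is a blind row function. If $e_T$ is a corner, then $T\notin H_W$. It follows that $\tilde Y_i$ is a blind column function, by Proposition 3(i), and that $(\tau,z)$ always agrees with $(\rho,b)$. By (7), the function $\tilde M=2Z\sum_i\tilde X_i\tilde Y_i$ therefore satisfies
$$0\le\tilde M-M\le2\cdot10^{-7}.$$

From (11), (18) and (19) we obtain $\nu(\tilde M)\ge126p^4$ and $\mathbb E\tilde M\le673p^4/L$. Applying Proposition 4 to each term of $\tilde M$ gives
$$126\,p^4\le Kq^{128}\Big(\frac{673\,p^4}L+2Z\,(r+2|E|+1)\,p^7\,2^{-q}\Big).$$
Take $q=\lfloor p^{1/4100}\rfloor$. Since $128/4100<1/32$, we have $q^{128}=o(L)$. For large $p$ it follows that
$$r+2|E|+1\ge2^q/p^{O(1)}.$$

Given a large $n$, take the largest prime $p$ for which $|E|\le n$. By Bertrand's postulate, $n=\Theta(p^9)$. Add elements on which $v$ does not depend until there are $n$ elements. A formulation for the enlarged capacity gives one for $v$ of the same size and error, by setting the new coordinates of $x$ to zero.

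We have $q=\Theta(n^{1/36900})$, so $r\ge2^{n^{1/40000}}$ for large $n$. Finally, $Z\le p^{O(1)}$, so $n^{-c_0}\le10^{-7}/Z$ for a suitable constant $c_0$. □

**Corollary 1.** *For every sufficiently large $n$, there is an explicit 8-additive convex (2-monotone) game on $n$ players whose core is not the projection of any polyhedron with fewer than $2^{n^{1/40000}}$ facets.*

**Proof.** The dual capacity $\bar v(S)=1-v(E\setminus S)$ is supermodular and 8-additive, and its core is $B(v)$. Suppose that $B(v)$ is the projection of a polyhedron with $r$ facets. Dualizing the linear program $\max\{y^Tx:y\in B(v)\}$, written over that polyhedron, gives an exact formulation of $C_v$. Its only inequalities are the $r$ sign constraints on the multipliers. □

### 5.2. The case of semidefinite formulations

For these capacities, Corollary 1 does not extend to semidefinite programming. The reason is that their submodularity has a sum-of-squares certificate, of the kind studied by Deza and Hall [5].

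**Proposition 8.** *For the capacity $v$ of Theorem 1, the polytope $B(v)$ is the projection of an affine section of a positive semidefinite cone of order $O(n^{49})$.*

**Proof.** A nonnegative function of $k$ sign variables is the square of a polynomial of degree at most $k$. We claim that each function $-\partial_i\partial_jf$ is, on the cube, a sum of squares of polynomials of degree at most 47.

We go through the three cases of Proposition 2. In the first case, the squares in (2) and in $A_5=\mathbb E\bar G^2$ represent $\Phi_\pi-Q_\pi$ and $\Phi_\pi$, and they involve polynomials of degree at most 16. By (4), $R_\pi-\Phi_\pi$ is a sum of nonnegative functions of at most 47 variables each. The second case is immediate. In the third case, $\Lambda_2-\partial_i\partial_jf_0$ is a nonnegative combination of 1 and of functions $1\pm\mu$, where $\mu$ is a monomial of degree at most 6.

Let $y$ be the greedy vector of an ordering, and number the elements $1,\dots,n$ accordingly. Telescoping twice gives
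$$v(S)-y(S)=\frac4Z\sum_{i<j}1_{\{i\notin S,\ j\in S\}}\,(-\partial_i\partial_jf)(u^{S_{ij}}),$$
where $S_{ij}=\{1,\dots,i-1\}\cup(S\cap\{i+1,\dots,j-1\})$. The indicator has degree 2 and equals its own square. Hence $S\mapsto v(S)-y(S)$ is a sum of squares of polynomials of degree at most 49.

By Property 2.1, the same holds for every $y\in B(v)$. Conversely, this condition and $y(E)=1$ imply that $y\in B(v)$. Writing the sum of squares by means of its Gram matrix gives the required description. □

## 6. Conclusions

Bounded degree and submodularity do not suffice for a Choquet integral to have a compact LP formulation. In degree 8 this fails for an explicit capacity, whatever auxiliary variables are introduced, and even when a small inverse-polynomial error is allowed. Some further structural assumption, such as those made in [9,11], is therefore necessary from degree 8 onwards.

Let $k^*$ be the largest degree for which all submodular capacities have exact LP formulations of polynomial size. By [11] and Theorem 1, $k^*$ is finite and $3\le k^*\le7$. We have not determined its value. Our construction also leaves open the question of [9] for monotonicity orders $l\ge3$, and the existence of compact semidefinite formulations for all submodular capacities of bounded degree. The exponent $1/40000$ has not been optimized, and the result is asymptotic: it says nothing about instances of the sizes tested in [11].
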